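\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}

\begin{document}
\title{MALT in Hindsight: Lightweight Preconditioners Cannot Beat the Chebyshev Rate on Large Tall Random Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
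\maketitle

\begin{abstract}
MALT equips Muon with diagonal preconditioners in order to reduce its sensitivity to curvature anisotropy. Its design is motivated by the matrix regression loss $\frac12\|\bs A\bs X\bs B-\bs C\|_F^2$, on which dense preconditioning removes the dependence on the condition number. We prove that, on large tall random instances of this loss, lightweight preconditioners cannot do so. Let $(\bs A^\top\bs A)^{-1}$ be uniform among symmetric $m\times m$ matrices with spectrum in $[1,\kappa]$, let $\bs C\in\R^{m\times k}$ be Gaussian, and let $T\ge\sqrt\kappa\ge2$. We consider exact gradients and one momentum buffer, with an arbitrary right preconditioner and a left preconditioner from a fixed polynomial family with $s$ real parameters. If $\max\{1,s/m\}T^2\log^2m\lesssim k\lesssim m/(T^5\log^2m)$, then with high probability every run started at zero has relative loss at least $\frac12\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2t}$ at every step $t\le T$. The preconditioners may change at each step, have unlimited range and precision, and be chosen with knowledge of the solution. Chebyshev iteration, which uses no left preconditioner, matches the bound within a factor of $8$. Restrictions on $s$ and $k$ are necessary: for $\bs B=\bs I$, a preconditioner with $mk$ parameters solves the problem in one step, and diagonal preconditioners almost surely solve it in $2k$ steps.
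\end{abstract}

\section{Introduction}
The cost of pretraining large language models has renewed interest in optimizers that save iterations without using much memory. Muon \cite{muon} is a prominent example. It stores one momentum matrix per layer and moves along an approximate polar factor of that matrix. This equalizes the singular values of the update, but it makes no explicit use of curvature \cite{polargrad}.

Wu, Dong, Sun and Ma \cite{malt} examine this issue on the matrix regression problem
\begin{equation}\label{eq:loss}
\min_{\bs X\in\R^{m\times n}} f(\bs X):=\frac12\|\bs A\bs X\bs B-\bs C\|_F^2
\end{equation}
with random factors. In their main simulation, Muon slows down as the condition number grows, and whitening by the exact dense Hessian factors largely removes the slowdown. Dense factors are costly, so their optimizers MALT and MALTER use diagonal factors built from row and column gradient norms. They prove a nonconvex stationarity bound for MALT, which does not involve the condition number. It is therefore natural to ask how much of the dense gain a lightweight preconditioner could keep if it were designed as well as possible.

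We study this question by letting the optimizer choose all of its preconditioners, step sizes and momentum coefficients \emph{in hindsight}, after seeing $\bs A$, $\bs B$ and $\bs C$. Write $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ bounds the condition number of $\bs A^\top\bs A$, and let $k$ be the number of columns of $\bs C$. We obtain the following results.
\begin{itemize}
\item We prove a lower bound for typical instances of a random model of \eqref{eq:loss}. Suppose that $k$ and $m/k$ exceed explicit polynomials in $\log m$ and the horizon $T\ge\sqrt\kappa\ge 2$. With probability at least $1-4e^{-m}$, all diagonally preconditioned Muon runs from $\bs X_0=\bs 0$, with exact gradients and the momentum recursion of MALT, satisfy $f(\bs X_t)\ge\frac12\rho^{2t}f(\bs X_0)$ for $t\le T$.
\item The same bound holds with a dense right preconditioner and any fixed polynomial family of left preconditioners with up to order $mk/(T^2\log^2m)$ real parameters. Within that budget, it covers block diagonal, low-rank and sparse factors and their inverses.
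\item We show that the bound is tight within a factor of $8$. We also show that it fails with $mk$ parameters, and that it fails for diagonal preconditioners when $k\le T/2$. In particular, two diagonally preconditioned steps solve almost every problem with one column, so the lower bound is specific to matrix variables.
\end{itemize}

\section{Related Work}
\noindent\textbf{Muon and its preconditioned variants.}
Mousse \cite{mousse} and FISMO \cite{fismo} orthogonalize in coordinates defined by dense Kronecker factors. Newton--Muon \cite{newton} uses a dense right factor. NorMuon \cite{normuon}, MuonEq \cite{muoneq} and MALT \cite{malt} use diagonal scalings. Zhang and Lin \cite{puzzle} prove that the particular scaling rule of NorMuon loses a dimension factor on worst-case nonconvex losses. Du and Su \cite{newton} bound the progress of unpreconditioned Muon on correlated softmax regression by tracking the row span of its iterates. A preconditioner acting on the ill-conditioned side need not preserve such a span.

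\noindent\textbf{Limits of preconditioned methods.}
The classical theory of diagonal scaling concerns the condition number reached by one fixed preconditioner \cite{forsythe,sluis}; see \cite{kunstner} for a recent algorithmic treatment. This does not bound the performance of a sequence of preconditioners, and varying the preconditioner can accelerate convergence \cite{knyazev}. Query lower bounds for linear systems \cite{derezinski,shamir} allow general randomized algorithms, but give them no side information about the matrix. Average-case optimal methods for quadratics have been derived in the absence of preconditioning \cite{pedregosa}.

\noindent\textbf{Most relevant work.}
Arjevani, Shalev-Shwartz and Shamir \cite{arjevani} show that diagonal coefficients do not improve on scalar ones in the worst case for stationary linear iterations. A sample complexity lower bound in \cite{storage} allows knowledge of the Hessian, for a fixed preconditioner that is a low-rank perturbation of a scalar matrix.

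For diagonal factors, a \emph{worst-case} $\sqrt\kappa$ barrier also follows from Nesterov's tridiagonal quadratic \cite{nesterov}, even in hindsight, because diagonal updates cannot fill a zero row. That argument depends on exact zeros. By Proposition~\ref{prop}(d), arbitrarily small perturbations of this one-column instance are solved in two steps. It also gives no bound for general sparse or low-rank factors. Our theorem holds for all but an exponentially small fraction of the instances in the random model, and for general parameter families that vary with time and depend on the solution.

\section{Preconditioned Muon in Hindsight}
\subsection{Motivation}
MALT could be changed in many ways at little cost in memory. One could replace its exponent $1/8$, estimate the Hessian diagonal, or learn the scaling rule. A lower bound for one rule says nothing about the others. We therefore fix only the form of the update and take the best case over everything else.

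\subsection{Runs with Arbitrary Preconditioners}
We write $\|\cdot\|$ for the spectral norm. The polar factor $\Orth(\bs P)$ replaces the nonzero singular values of $\bs P$ by ones. A \emph{run} starts from $\bs X_0=\bs M_0=\bs 0$ and iterates
\begin{equation}\label{eq:run}
\bs M_t=\mu_t\bs M_{t-1}+\nabla f(\bs X_{t-1}),\qquad
\bs X_t=\bs X_{t-1}-\eta_t\bs L_t^\top\Phi_t(\bs L_t\bs M_t\bs R_t)\bs R_t^\top .
\end{equation}
Here $\eta_t\in\R$, $\mu_t\in[0,m]$, $\bs L_t\in\R^{m\times m}$ and $\bs R_t\in\R^{n\times n}$. The map $\Phi_t$ has the form $\Phi_t(\bs P)=\bs P\bs H_t$ for a symmetric matrix $\bs H_t$ that may depend on $\bs P$. This includes $\Orth$, any number of Newton--Schulz iterations, and the identity. All of these choices may depend on the instance in any way.

\subsection{Lightweight Preconditioner Families}
A set $\mathcal F\subset\R^{m\times m}$ is an \emph{$s$-parameter family} if it is contained in the image of a polynomial map $\R^s\to\R^{m\times m}$ of degree at most $m^3$. The parameters are unbounded real numbers.
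\begin{itemize}
\item \textbf{Fixed patterns.} Diagonal matrices have $s=m$. Block diagonal matrices with blocks of size $w$ have $s=mw$.
\item \textbf{Low-rank corrections.} Diagonal plus rank-$w$ matrices have $s=m(2w+1)$.
\item \textbf{Free patterns.} Matrices with at most $w$ nonzero entries have $s=2w$. For each entry, one parameter gives the value and another selects the position by Lagrange interpolation.
\item \textbf{Inverses.} In each of these examples, the inverses form a family with one more parameter, since an inverse is a scalar multiple of the adjugate.
\end{itemize}

\subsection{Relation to Existing Optimizers}
\noindent\textbf{Relation to MALT and MALTER.}
An average $\bs M_t=\beta_t\bs M_{t-1}+(1-\beta_t)\nabla f(\bs X_{t-1})$, divided by $1-\beta_t$, satisfies \eqref{eq:run} with $\mu_t=\beta_t(1-\beta_{t-1})/(1-\beta_t)$. Thus every constant $\beta\in[0,1)$ and every schedule in $[0,1-1/m]$ is allowed. Norm grafting and the adaptive factor of MALTER are absorbed into $\eta_t$. With exact gradients and zero initialization, Algorithms 1 and 2 of \cite{malt} are therefore runs with $s=m$.

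\noindent\textbf{Relation to other variants.}
Muon and NorMuon are also of the form \eqref{eq:run} with $s=m$, when used with this momentum and without weight decay. The dense left factors of Mousse and FISMO exceed our parameter budget. We do not cover Nesterov look-ahead, weight decay, or updates whose total right multiplier is not symmetric, such as Newton--Muon.

\section{Lower Bound Analysis}
The lower bound requires one assumption on the instance and one on its size.

\begin{assumption}[Random regression]\label{as:random}
Let $\kappa\ge4$. We take $\bs A=\bs Y^{-1/2}$, where $\bs Y$ is uniformly distributed, with respect to Lebesgue measure, on the symmetric $m\times m$ matrices with $\bs I\preceq\bs Y\preceq\kappa\bs I$. The target $\bs C\in\R^{m\times k}$ is independent of $\bs Y$ and has independent standard Gaussian entries. The matrix $\bs B\in\R^{n\times k}$ is arbitrary of rank $k$.
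\end{assumption}

The minimum of $f$ is then zero. The loss is strongly convex when $n=k$. Larger $n$, including square $\bs X$, is also allowed.

\begin{assumption}[Dimensions]\label{as:dim}
We have $m\ge3$, the horizon $T\ge\sqrt\kappa$ is an integer, and
\begin{equation}\label{eq:dim}
K_0\max\{1,s/m\}\,T^2\log^2m\ \le\ k\ \le\ \frac{m}{K_0T^5\log^2m},
\end{equation}
where $K_0$ is a sufficiently large absolute constant.
\end{assumption}

\begin{theorem}\label{thm}
Fix an $s$-parameter family $\mathcal F$, and let Assumptions~\ref{as:random} and~\ref{as:dim} hold. With probability at least $1-4e^{-m}$, every run \eqref{eq:run} with $\bs L_1,\dots,\bs L_T\in\mathcal F$ satisfies
\begin{equation}\label{eq:main}
f(\bs X_t)\ \ge\ \frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2t}f(\bs X_0)\qquad\text{for all }t\le T .
\end{equation}
\end{theorem}

Since $\log(1/\rho)\le2/(\sqrt\kappa-1)$, reducing the loss by a factor $\epsilon$ takes at least
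\[
\min\Big\{T,\ \frac{\sqrt\kappa-1}{4}\log\frac1{2\epsilon}\Big\}
\]
steps. This applies to MALT, to MALTER, and to every replacement of their diagonal scaling rule. When $k$ is at the upper end of \eqref{eq:dim}, the theorem allows $s$ of order $m^2/(T^7\log^4m)$. For a fixed horizon, a left preconditioner that breaks the bound must then have nearly as many parameters as a dense one.

The main difficulty is that the parameters have unlimited range and precision. A run can create huge intermediate errors and then cancel them exactly, so we cannot round its parameters and apply a union bound. The proof in Appendix~\ref{app:thm} works instead with the linear map from the initial error to the final error. Its determinant is expressed through one symmetric matrix, which is linear in the inverse Hessian factor $\bs Y$. A subharmonicity argument bounds a regularized version of this determinant and gives the rate $\rho$. A volume argument shows that no choice of parameters makes many eigenvalues small. It follows that the error map keeps enough large singular values, and that $\bs C$ cannot avoid them for all parameter choices.

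\section{Tightness of the Lower Bound}
The following deterministic constructions are proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop}
Let $\kappa>1$, let $\bs A\succ0$ satisfy $\kappa^{-1}\bs I\preceq\bs A^2\preceq\bs I$, and let $\bs B\in\R^{n\times k}$ have rank $k\le m$. All runs below use $\Phi_t=\Orth$.
\begin{enumerate}[label=(\alph*)]
\item Some run with $\bs L_t=\bs I$ satisfies $f(\bs X_t)\le4\rho^{2t}f(\bs X_0)$ for all $t$.
\end{enumerate}
If $n=k$ and $\bs B=\bs I$, the following also hold.
\begin{enumerate}[label=(\alph*),resume]
\item Some run with $\bs L_t=\bs A^{-1}$ and $\bs R_t=\bs I$ satisfies $f(\bs X_t)\le k4^{-t}f(\bs X_0)$ for all $t$.
\item Some run with $\bs R_1=\bs I$ and $\bs L_1$ supported on its first $k$ rows satisfies $f(\bs X_1)=0$.
\item If no entry of $\nabla f(\bs 0)$ is zero, then some run with nonnegative diagonal $\bs L_t,\bs R_t$, positive step sizes and no momentum satisfies $f(\bs X_{2k})=0$.
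\end{enumerate}
\end{proposition}

Part (a) is Chebyshev iteration \cite{golub}. Together with Theorem~\ref{thm}, it shows that the best sequence of lightweight left preconditioners improves the loss by at most a factor of $8$ over the best run without one. In contrast, part (b) gives a rate independent of $\kappa$ for the dense whitening simulated in \cite{malt}. Part (c) is a form of \cite[Proposition 1]{newton}. It shows that the budget $s\lesssim mk/(T^2\log^2m)$ is optimal up to the factor $T^2\log^2m$. Part (d) shows that, for $\bs B=\bs I$, the bound \eqref{eq:main} fails almost surely for diagonal preconditioners when $k\le T/2$.

\section{Conclusion}
Under Assumptions~\ref{as:random} and~\ref{as:dim}, we determined within a constant factor the best loss that Muon can reach with a lightweight family of left preconditioners containing the identity. It is the loss of Chebyshev iteration. The result concerns curvature with random eigenvectors, so it does not conflict with the pretraining gains reported in \cite{malt}. It shows that a general guarantee of faster convergence needs further assumptions, such as alignment of the curvature with rows and columns. Condition \eqref{eq:dim} forces $m\gtrsim T^7\log^4m$, which is far beyond practical widths, and we do not claim that this exponent is sharp. Our results also leave open the diagonal case with $T/2<k\ll T^2\log^2m$.

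\appendix
\section{Proof of Theorem~\ref{thm}}\label{app:thm}
We give the main argument first and prove Lemmas~\ref{lem:net}--\ref{lem:det} afterwards. Singular values $\sigma_j(\cdot)$ are in decreasing order. The standard singular value and eigenvalue inequalities that we use are in \cite{bhatia}. A scalar added to a matrix stands for that multiple of the identity.

\medskip\noindent\textbf{Reduction to a linear recursion.}
Put $\bs E_j=\bs X_j\bs B-\bs A^{-1}\bs C$. Then $\nabla f(\bs X_j)=\bs Y^{-1}\bs E_j\bs B^\top$, so $\bs M_j=\bs U_j\bs B^\top$, where $\bs U_0=\bs 0$ and
\begin{equation}\label{eq:reduced}
\bs U_j=\mu_j\bs U_{j-1}+\bs Y^{-1}\bs E_{j-1},\qquad \bs E_j=\bs E_{j-1}-\bs L_j^\top\bs L_j\bs U_j\bs Z_j .
\end{equation}
Here $\bs Z_j=\eta_j\bs B^\top\bs R_j\bs H_j\bs R_j^\top\bs B$ is a symmetric $k\times k$ matrix. We prove the bound for all symmetric $\bs Z_j$. Let $\theta$ collect the parameters of $\bs L_j$, the entries of $\bs Z_j$ and the numbers $\sqrt{\mu_j}$, for $j\le T$. It ranges over a fixed set $\Theta\subset\R^{s_*}$, where $s_*=T(s+k(k+1)/2+1)$.

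A rescaling of $\bs Y$ is absorbed by $\bs Z_j$. We may therefore take $\bs Y$ uniform on
\[
\mathcal K=\{\bs Y=\bs Y^\top:\|\bs Y-a\|\le2\},\qquad a=\rho+\rho^{-1},
\]
because $(a+2)/(a-2)=\kappa$. Since $\rho\ge1/3$, we have $\|\bs Y\|\le6$. Also $\|\bs Y^{-1}\|\le1/(a-2)\le\kappa$.

Fix $t\le T$, and set $d=mk$, $N=dt$, $\cY=\bs I_k\otimes\bs Y$ and $\cD_j=\bs Z_j\otimes\bs L_j^\top\bs L_j$. For complex $d\times d$ matrices $\cH_1,\dots,\cH_t$, let $\cP[\cH_1,\dots,\cH_t]$ be the linear map $e_0\mapsto e_t$ defined by
\begin{equation}\label{eq:vec}
u_0=0,\qquad u_j=\mu_ju_{j-1}+\cH_je_{j-1},\qquad e_j=e_{j-1}-\cD_ju_j .
\end{equation}
With $\cP_\theta=\cY^{-1/2}\cP[\cY^{-1},\dots,\cY^{-1}]\cY^{1/2}$ and $g=\operatorname{vec}(\bs C)$, we have
\begin{equation}\label{eq:ratio}
2f(\bs X_t)=\|\cP_\theta g\|_2^2,\qquad 2f(\bs X_0)=\|g\|_2^2 .
\end{equation}
Let $\Gamma$ be the lower triangular $t\times t$ matrix with $\Gamma_{jl}=\sqrt{\mu_{l+1}\cdots\mu_j}$ for $l\le j$. Define the real symmetric $N\times N$ matrices
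\begin{equation}\label{eq:J}
\cN=(\Gamma\otimes\bs I_d)^\top\Diag(\cD_1,\dots,\cD_t)(\Gamma\otimes\bs I_d),\qquad \cJ=\bs I_{kt}\otimes\bs Y-\cN .
\end{equation}
Note that $\cN$ depends on $\theta$ and $t$ only.

\medskip\noindent\textbf{Constants.}
The letters $K$ and $c$ denote positive absolute constants that may change from line to line. They do not depend on a small constant $c_0$, which is fixed in Step 2, or on $K_0$, which is chosen large after $c_0$. Set
\[
\ell=\log m,\quad \tau=c_0/T,\quad \delta=\tau^2,\quad \omega_0=\tau^6/\ell^2,\quad b=74/\delta,\quad r=\lceil\tau d/\ell\rceil .
\]
Condition \eqref{eq:dim} gives $m\ge K_0^2T^7\ell^4$ and $s_*\ell\le 3d/(K_0T\ell)\le3m^2/(K_0^2T^6\ell^3)$. Hence each of the ratios
\begin{equation}\label{eq:small}
\frac{s_*\ell+m}{\omega_0m^2},\qquad \frac{s_*\ell+m}{r},\qquad \frac{\sqrt{\ell/m}}{\tau^3}
\end{equation}
can be made as small as we wish by increasing $K_0$. We may also assume that $\kappa,b,1/\omega_0\le m$, that $N\le m^2$, and that $r\le2\tau d/\ell$.

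\medskip\noindent\textbf{Step 1: spectral bounds for all parameters.}
Write $\sigma_j=\sigma_j(\cJ)$ and $\bar\sigma_j=\min\{\sigma_j,b\}$. We claim that, with probability at least $1-2e^{-m}$, the following hold for all $t\le T$ and $\theta\in\Theta$:
\begin{align}
\#\{j:\sigma_j\le\omega\}&\le10N\sqrt\omega\qquad\text{for all }\omega\ge\omega_0,\label{eq:count}\\
\textstyle\sum_j\log|\bar\sigma_j+\ii\delta|&\ge-3\tau N,\label{eq:log}\\
\log\det\bs Y&\le m\big(\log(1/\rho)+\tau\big).\label{eq:detY}
\end{align}

We work on the event of Lemma~\ref{lem:arcsine}. Since $a+2\cos\phi=\rho^{-1}|1+\rho e^{\ii\phi}|^2$, the mean of $\log(a+2\cos\phi)$ is $\log(1/\rho)$. The logarithm is $T^2$-Lipschitz on $[a-2,a+2]$. Thus \eqref{eq:detY} follows from that lemma and \eqref{eq:small}.

For each $t$, apply Lemma~\ref{lem:net} to $F(\theta)=(\cN-\ii)^{-1}=(\cN+\ii)(\cN^2+1)^{-1}$. The degree condition holds because the entries of $\cN$ have degree at most $3m^3$. The resulting net does not depend on $\bs Y$. At each net point, apply Lemma~\ref{lem:logdet}, and apply Lemma~\ref{lem:wegner} at all levels $2^j\omega_0\le1$, $j\ge0$. By \eqref{eq:small}, the probability that the event of Lemma~\ref{lem:arcsine} holds and one of these conclusions fails is at most
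\[
Te^{Ks_*\ell}\big(e^{-c\tau^6m^2}+3\ell e^{-\omega_0m^2}\big)\le e^{-m}.
\]

Now let $\theta$ be arbitrary, and use primes for the quantities at its net point $\theta'$. The resolvent identity gives
\[
(\cJ+\ii)^{-1}-(\cJ'+\ii)^{-1}=(\cJ+\ii)^{-1}(\cN-\ii)\,\big[F(\theta')-F(\theta)\big]\,(\cN'-\ii)(\cJ'+\ii)^{-1}.
\]
Since $\cN-\ii=\bs I\otimes\bs Y-(\cJ+\ii)$, the products on either side of the bracket have norm at most $7$. By Weyl's inequality, $(1+\sigma_j^2)^{-1/2}$ and $(1+\sigma_j'^2)^{-1/2}$ differ by at most $49m^{-10}$. Therefore
\[
|\bar\sigma_j-\bar\sigma_j'|^2\le|\bar\sigma_j^2-\bar\sigma_j'^2|\le98(1+b^2)^{3/2}m^{-10}\le\omega_0^2 .
\]
The function $\log|x+\ii\delta|$ is $1/(2\delta)$-Lipschitz and $\omega_0/\delta\le\tau$, which proves \eqref{eq:log}. The bound \eqref{eq:count} is trivial for $\omega\ge1/100$. For smaller $\omega$, the inequality $\sigma_j\le\omega$ implies $\sigma_j'\le2\omega$, and we use the dyadic level in $[2\omega,4\omega)$.

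\medskip\noindent\textbf{Step 2: singular values of the error map.}
We show that \eqref{eq:count}--\eqref{eq:detY} imply
\begin{equation}\label{eq:tail}
\sum_{j>r}\sigma_j(\cP_\theta)^2\ge0.9\,d\rho^{2t}.
\end{equation}
The determinant of $\cP_\theta$ may vanish, so we first make a change of low rank. Let $\Pi_0$ be the spectral projector of $\cJ$ for $[-\omega_0,\omega_0]$, and let $r_0$ be its rank. By \eqref{eq:count}, $tr_0\le10c_0^2\tau d/\ell\le r$ when $c_0$ is small. Split vectors in $\R^N$ into $t$ blocks of length $d$. Let $\Pi_j$ be the orthogonal projector onto the space of $j$th blocks of vectors in the range of $\Pi_0$. Then $\Pi_j$ has rank at most $r_0$, and $\widehat\Pi=\Diag(\Pi_1,\dots,\Pi_t)\succeq\Pi_0$. Define
\[
\cH_j=(\cY+\ii\Pi_j)^{-1},\qquad \cP^\circ=\cY^{-1/2}\cP[\cH_1,\dots,\cH_t]\cY^{1/2}.
\]
We have $\|\cH_j\|\le1/(a-2)\le m$, and $\cH_j-\cY^{-1}$ has rank at most $r_0$. Changing one step of \eqref{eq:vec} at a time shows that $\cP^\circ-\cP_\theta$ has rank at most $tr_0\le r$. By Lemma~\ref{lem:det},
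\begin{equation}\label{eq:detP}
|\det\cP^\circ|=\frac{|\det(\cJ+\ii\widehat\Pi)|}{\prod_j|\det(\cY+\ii\Pi_j)|}.
\end{equation}
The denominator is at most $(\det\cY)^t(1+m)^{tr_0}\le\rho^{-N}e^{K\tau N}$, by \eqref{eq:detY}.

For the numerator, put $\Pi(x)=\Pi_0+x(\widehat\Pi-\Pi_0)$ for $x\in[0,1]$. If $(\cJ+\ii\Pi(x))v=0$, then $v^*\Pi(x)v=0$. This gives $\Pi_0v=0$ and $\cJ v=0$, so $v=0$. Thus $\mathcal G=(\cJ+\ii\Pi(x))^{-1}$ exists. Since $\mathcal G-\mathcal G^*=-2\ii\,\mathcal G\Pi(x)\mathcal G^*$,
\[
\frac{d}{dx}\log|\det(\cJ+\ii\Pi(x))|=\operatorname{Re}\tr\big(\ii\mathcal G(\widehat\Pi-\Pi_0)\big)=\tr\big(\mathcal G\Pi(x)\mathcal G^*(\widehat\Pi-\Pi_0)\big)\ge0 .
\]
Hence the numerator is at least $|\det(\cJ+\ii\Pi_0)|\ge\prod_j\max\{\sigma_j,\omega_0\}$.

Let $x_j=\max\{\bar\sigma_j,\omega_0\}$ and $\Xi=\sum_j\log^+(\sigma_j/b)$. By \eqref{eq:count}, $\#\{j:x_j\le x\}\le10N\sqrt x$ for every $x>0$. Consequently,
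\begin{align*}
\sum_j\log\max\{\sigma_j,\omega_0\}
&=\Xi+\sum_j\log|x_j+\ii\delta|-\sum_j\int_{x_j}^\infty\frac{\delta^2\,dx}{x(x^2+\delta^2)}\\
&\overset{(i)}{\ge}\Xi-3\tau N-10N\int_0^\infty\frac{\delta^2\,dx}{\sqrt x\,(x^2+\delta^2)}
\overset{(ii)}{\ge}\Xi-K\tau N,
\end{align*}
where (i) uses \eqref{eq:log} and the counting bound, and (ii) holds because the last integral equals $\pi\sqrt{\delta/2}$. Substituting into \eqref{eq:detP} gives
\begin{equation}\label{eq:lowdet}
\log|\det\cP^\circ|\ge\Xi+N\log\rho-K\tau N .
\end{equation}

Next we remove the largest singular values. Since $\sigma_j(\cN)\le\sigma_j+6$ and $b\le m$, we have $1+4m\sigma_j(\cN)\le30m^2\max\{1,\sigma_j/b\}$. Conjugation by $\cY^{1/2}$ increases a singular value by a factor of at most $\sqrt\kappa$. The second part of Lemma~\ref{lem:det} therefore yields
\[
\sum_{j\le2r}\log\sigma_j(\cP^\circ)\le\Xi+Krt\ell\le\Xi+K\tau N .
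\]
When we subtract this from \eqref{eq:lowdet}, the possibly unbounded term $\Xi$ cancels. Using $\rho\ge1/3$, $2r\le4\tau d$ and $\tau N\le c_0d$, we obtain
\[
\sum_{j>2r}\log\sigma_j(\cP^\circ)\ge(d-2r)(t\log\rho-Kc_0).
\]
The rank bound gives $\sigma_j(\cP_\theta)\ge\sigma_{j+r}(\cP^\circ)$. By the inequality of arithmetic and geometric means, the left side of \eqref{eq:tail} is at least $(d-2r)\rho^{2t}e^{-2Kc_0}$. We fix $c_0$ small enough for this to prove \eqref{eq:tail}.

\medskip\noindent\textbf{Step 3: the random target.}
Condition on a matrix $\bs Y$ for which Step 1 holds. Put $\chi=20d\rho^{2t}/r$ and
\[
\cQ_\theta=\cP_\theta^\top\cP_\theta\,(\chi+\cP_\theta^\top\cP_\theta)^{-1}.
\]
Then $0\preceq\cQ_\theta\preceq\bs I$ and $\chi\cQ_\theta\preceq\cP_\theta^\top\cP_\theta$. If $\sigma_r(\cP_\theta)^2\ge\chi/19$, then $\tr\cQ_\theta\ge r/20$. Otherwise, $\tr\cQ_\theta\ge0.95\chi^{-1}\sum_{j>r}\sigma_j(\cP_\theta)^2$. By \eqref{eq:tail}, in both cases $\tr\cQ_\theta\ge0.85\,r/20$.

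For a fixed matrix $0\preceq\cQ\preceq\bs I$ with positive trace, \cite[Lemma 1]{laurent} implies
\[
\mathbb P\big(g^\top\cQ g\le\tr\cQ-2\sqrt{x\tr\cQ}\big)\le e^{-x}.
\]
Taking $x=\tr\cQ_\theta/1600$ shows that, for each fixed $\theta$, we have $g^\top\cQ_\theta g\ge0.95\tr\cQ_\theta$ except with probability $e^{-cr}$. The entries of $\cP_\theta$ have degree at most $3m^4$ in $\theta$, so Lemma~\ref{lem:net} applies to $\theta\mapsto\cQ_\theta$. By \eqref{eq:small}, the inequality holds at all net points and all $t\le T$ except with probability $Te^{Ks_*\ell-cr}\le e^{-m}$. In addition, $\|g\|_2^2\le1.5d$ except with probability $e^{-cd}\le e^{-m}$.

On these events, moving to a net point changes $g^\top\cQ_\theta g$ by at most $1.5dm^{-10}$. Hence $g^\top\cQ_\theta g\ge0.8\,r/20$ for all $\theta$ and $t$, and
\[
\|\cP_\theta g\|_2^2\ge\chi\,g^\top\cQ_\theta g\ge0.8\,d\rho^{2t}\ge\tfrac12\rho^{2t}\|g\|_2^2 .
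\]
By \eqref{eq:ratio}, this is \eqref{eq:main}. The total failure probability is at most $4e^{-m}$. \qed

\medskip
It remains to prove the five lemmas. They use the notation and constants introduced above.

\begin{lemma}[Nets]\label{lem:net}
Let $F$ map $\R^{s_*}$ to complex square matrices of size at most $m^2$, with $\|F\|\le1$. Suppose that the real and imaginary parts of its entries are ratios of polynomials of degree at most $m^{10}$ with positive denominators. Then there is $\Theta_0\subset\Theta$ of size at most $e^{Ks_*\ell}$ such that every $\theta\in\Theta$ has some $\theta'\in\Theta_0$ with $\|F(\theta)-F(\theta')\|\le m^{-10}$.
\end{lemma}
\begin{proof}
We use Warren's theorem in the form that allows zero signs \cite{warren,pollack}: a list of $J\ge s_*$ real polynomials of degree at most $D$ in $s_*$ variables has at most $(KDJ/s_*)^{s_*}$ sign patterns in $\{-,0,+\}^J$. For each ratio $P/Q$ in the statement, list the polynomials $P-jm^{-13}Q$ for integers $|j|\le m^{13}$. Choose one point of $\Theta$ for each sign pattern that occurs on $\Theta$. At two points with the same pattern, every ratio differs by at most $m^{-13}$.
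\end{proof}

The next lemma is an estimate of Wegner type \cite{wegner}. Its proof borrows the gradient map of the Alexandrov--Bakelman--Pucci method, which provides a failure probability small enough for the union bound in Step 1.

\begin{lemma}[Few small eigenvalues]\label{lem:wegner}
Fix a real symmetric $\cN$ of size $qm$ and a number $\omega\ge m^{-2}$. Let $\nu$ be the fraction of eigenvalues of $\cJ=\bs I_q\otimes\bs Y-\cN$ in $[-\omega,\omega]$. Then $\mathbb P(\nu\ge5\sqrt\omega)\le e^{-\omega m^2}$.
\end{lemma}
\begin{proof}
Let $h(x)=\omega\sqrt{x^2+\omega^2}$. This function is convex, $|h'|\le\omega$, and $h''\ge1/3$ on $[-\omega,\omega]$. Equip the symmetric $m\times m$ matrices with the Frobenius inner product. The function $\Psi(\bs Y)=q^{-1}\tr h(\cJ)$ is smooth and convex. Its gradient is the average of the $q$ diagonal blocks of $h'(\cJ)$, so $\|\nabla\Psi\|\le\omega$. Thus $\bs Y\mapsto\bs Y+\nabla\Psi(\bs Y)$ is injective, and it maps $\mathcal K$ into the concentric spectral ball of radius $2+\omega$. Comparing volumes gives
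\begin{equation}\label{eq:volume}
\E\det(\bs I+\nabla^2\Psi)\le(1+\omega/2)^{m(m+1)/2}\le e^{\omega m^2/2}.
\end{equation}

Let $(\lambda_j,v_j)$ be the eigenpairs of $\cJ$, and let $\Pi$ be its spectral projector for $[-\omega,\omega]$. The Daleckii--Krein formula, with quotients read as derivatives at equal eigenvalues, gives
\[
\nabla^2\Psi[\bs W,\bs W]=\frac1q\sum_{j,l}\frac{h'(\lambda_j)-h'(\lambda_l)}{\lambda_j-\lambda_l}\big(v_j^\top(\bs I_q\otimes\bs W)v_l\big)^2\ge\frac13\mathcal S(\bs W),
\]
where $\mathcal S(\bs W)=q^{-1}\|\Pi(\bs I_q\otimes\bs W)\Pi\|_F^2\le\|\bs W\|_F^2$.

To compute the trace of the quadratic form $\mathcal S$, let $\bs W$ be standard Gaussian on the symmetric matrices. Then $\E[\bs W\bs P\bs W]=\frac12((\tr\bs P)\bs I+\bs P^\top)$ for every $\bs P$. Write $\Pi_{\alpha\beta}$ for the $m\times m$ blocks of $\Pi$. By the Cauchy--Schwarz inequality,
\[
\tr\mathcal S=\frac1{2q}\sum_{\alpha,\beta}\Big[(\tr\Pi_{\alpha\beta})^2+\tr(\Pi_{\alpha\beta}^2)\Big]\ge\frac1{2q}\Big[\frac{(\tr\Pi)^2}{q}-\|\Pi\|_F^2\Big]=\frac{\nu^2m^2-\nu m}{2}.
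\]
If $\nu\ge5\sqrt\omega$, then $\nu m\ge2$ and $\tr\mathcal S\ge\nu^2m^2/4$. Since $\log(1+x/3)\ge x/4$ on $[0,1]$, it follows that $\log\det(\bs I+\nabla^2\Psi)\ge25\omega m^2/16$. Markov's inequality and \eqref{eq:volume} complete the proof.
\end{proof}

We can write $\bs Y=\bs O\bs\Lambda\bs O^\top$, where $\bs O$ is Haar distributed on $SO(m)$ and independent of the diagonal matrix $\bs\Lambda$. The eigenvalues have density proportional to $\prod_{j<l}|\lambda_j-\lambda_l|$ on $[a-2,a+2]^m$ \cite[Section 4.1]{agz}. Their convergence to the arcsine law is classical. We include a proof of the rate that we need. Let $W_1$ denote the Wasserstein distance of order one.

\begin{lemma}[Arcsine law]\label{lem:arcsine}
With probability at least $1-e^{-m}$, the empirical spectral distribution of $\bs Y$ is within $K\sqrt{\ell/m}$ in $W_1$ of the law of $a+2\cos\phi$, where $\phi$ is uniform on $[0,\pi]$.
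\end{lemma}
\begin{proof}
Write $\lambda_j=a+2\cos\phi_j$. Relative to the uniform law on $[0,\pi]^m$, the angles have density $w/\bar w$, where
\[
w=\prod_{j<l}|1-e^{\ii(\phi_j+\phi_l)}|\,|1-e^{\ii(\phi_j-\phi_l)}|\ \prod_j\sin\phi_j
\]
and $\bar w$ is its mean. The mean of $\log w$ is $-m\log2$, so $\bar w\ge2^{-m}$.

Put $z=e^{-1/m}$, $\gamma_p=m^{-1}\sum_j\cos p\phi_j$ and $\mathcal E=\sum_{p\ge1}z^p\gamma_p^2/p$. We have $|1-e^{\ii x}|\le z^{-1/2}|1-ze^{\ii x}|$ and $\log|1-ze^{\ii x}|=-\sum_pz^p\cos(px)/p$. Hence
\[
\log w\le\frac m2-\sum_{p\ge1}\frac{z^p}{p}\Big(m^2\gamma_p^2-\sum_j\cos^2p\phi_j\Big)\le Km\ell-m^2\mathcal E .
\]
Thus $\mathcal E\le K\ell/m$ with probability at least $1-e^{-m}$. Let $G$ be the empirical distribution function of the angles. Integration by parts gives $\int_0^\pi(G(\phi)-\phi/\pi)\sin p\phi\,d\phi=\gamma_p/p$. By Parseval's identity,
\[
\int_0^\pi(G(\phi)-\phi/\pi)^2d\phi=\frac2\pi\sum_{p\ge1}\frac{\gamma_p^2}{p^2}\le K(\mathcal E+1/m).
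\]
The claim follows because $W_1$ is the $L^1$ distance between distribution functions and the cosine is Lipschitz.
\end{proof}

The use of subharmonicity in the next lemma follows Herman's method for bounding Lyapunov exponents \cite{herman}.

\begin{lemma}[Regularized determinant]\label{lem:logdet}
Fix a real symmetric $\cN$ of size $N=qm$, and let $\sigma_j$ be the singular values of $\cJ=\bs I_q\otimes\bs Y-\cN$. Condition on any $\bs\Lambda$ satisfying the conclusion of Lemma~\ref{lem:arcsine}. With probability at least $1-e^{-c\tau^6m^2}$,
\[
\sum_j\log|\min\{\sigma_j,b\}+\ii\delta|\ge-2\tau N .
\]
\end{lemma}
\begin{proof}
We first remove the large eigenvalues of $\cN$. Let $\cN v=\lambda v$ for a real unit vector $v$, and put $\mathcal A=\cJ+\lambda vv^\top+\ii\delta$. Then $\|\mathcal A^*v\|_2^2=\|(\bs I_q\otimes\bs Y)v\|_2^2+\delta^2\le37$, and $1\le\|\mathcal A^*v\|_2\|\mathcal A^{-1}v\|_2$. Taking an imaginary part gives
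\[
\frac{|\det(\cJ+\ii\delta)|}{|\det\mathcal A|}=|1-\lambda v^\top\mathcal A^{-1}v|\ge|\lambda|\delta\|\mathcal A^{-1}v\|_2^2\ge\frac{|\lambda|\delta}{37}.
\]
Repeat this for all eigenvalues with $|\lambda|>37/\delta$, and let $\cN^\flat$ be $\cN$ with those eigenvalues set to zero. We get
\[
\sum_j\log|\sigma_j+\ii\delta|\ge N\psi(\bs Y)+\sum_j\log^+\frac{\delta\sigma_j(\cN)}{37},\qquad
\psi(\bs Y):=\frac1N\log|\det(\bs I_q\otimes\bs Y-\cN^\flat+\ii\delta)| .
\]
If $\sigma_j>b$, then $\sigma_j(\cN)\ge\sigma_j-6\ge\sigma_j/2$. Replacing $\sigma_j$ by $b$ thus lowers the $j$th term on the left by at most $\log(\sigma_j/b)\le\log^+(\delta\sigma_j(\cN)/37)$. It suffices to prove that $\psi(\bs Y)\ge-2\tau$.

The Lidskii--Mirsky inequality gives
\begin{equation}\label{eq:lip}
|\psi(\bs Y)-\psi(\bs Y')|\le\frac{\|\bs Y-\bs Y'\|_*}{2\delta m}\le\frac{\|\bs Y-\bs Y'\|_F}{2\delta\sqrt m},
\end{equation}
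where $\|\cdot\|_*$ is the nuclear norm. Let $\bs\Lambda_\phi=\Diag(a+2\cos(\phi+2\pi j/m))_{j\le m}$. For fixed $\bs O$, define the unitary matrix $\mathcal V=\bs I_q\otimes\bs O\Diag(e^{2\pi\ii j/m})\bs O^\top$. With $\zeta=e^{\ii\phi}$,
\[
N\psi(\bs O\bs\Lambda_\phi\bs O^\top)=\log\big|\det\big(\mathcal V^*+\zeta(a+\ii\delta-\cN^\flat)+\zeta^2\mathcal V\big)\big| .
\]
The right side is subharmonic in $\zeta\in\mathbb C$ and vanishes at $\zeta=0$. Its mean over the unit circle is therefore nonnegative. Hence some $\phi$ satisfies $\E_{\bs O}\psi(\bs O\bs\Lambda_\phi\bs O^\top)\ge0$.

The empirical spectrum of $\bs\Lambda_\phi$ is within $K/m$ of the arcsine law in $W_1$. Reordering its diagonal does not change the expectation, so we may assume that $\|\bs\Lambda-\bs\Lambda_\phi\|_*\le Km\sqrt{\ell/m}$. By \eqref{eq:lip} and \eqref{eq:small}, $\E_{\bs O}\psi(\bs O\bs\Lambda\bs O^\top)\ge-\tau$.

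Finally, a function on $SO(m)$ that is $L$-Lipschitz in the Frobenius norm falls more than $x$ below its mean with probability at most $e^{-cmx^2/L^2}$ \cite[Theorem 5.17]{meckes}. Since $\|\bs\Lambda-a\|\le2$, \eqref{eq:lip} gives $L=2/(\delta\sqrt m)$ for $\bs O\mapsto\psi(\bs O\bs\Lambda\bs O^\top)$. We take $x=\tau$.
\end{proof}

The last lemma relates a transfer matrix to a determinant, in the spirit of the Thouless formula \cite{thouless}.

\begin{lemma}[Error map]\label{lem:det}
Let $\cH_1,\dots,\cH_t$ be invertible with norms at most $m$. Put $\widehat\cH=\Diag(\cH_1,\dots,\cH_t)$ and $\cP=\cP[\cH_1,\dots,\cH_t]$, and let $\cN$ be as in \eqref{eq:J}. Then, for every $p\le d$,
\[
|\det\cP|=|\det(\widehat\cH^{-1}-\cN)|\,|\det\widehat\cH|,\qquad
\prod_{j\le p}\sigma_j(\cP)\le(2m)^{pt}\prod_{j\le pt}\big(1+4m\sigma_j(\cN)\big).
\]
\end{lemma}
\begin{proof}
Let $t\times t$ matrices act blockwise, and put $\widehat\cD=\Diag(\cD_1,\dots,\cD_t)$. For the identity, we may assume by continuity that all $\mu_j>0$. Let $\Delta=\Diag(\sqrt{\mu_1\cdots\mu_j})_{j\le t}$, and let $\Sigma$ be the upper triangular matrix of ones, so that $\Gamma=\Delta\Sigma^\top\Delta^{-1}$. Consider
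\[
\mathcal T=\Sigma^{-1}-\widehat\cD\Delta^2\Sigma^\top\Delta^{-2}\widehat\cH .
\]
Apply $\mathcal T$ to an arbitrary vector $(e_0,\dots,e_{t-1})$, and define $u_j$ by the momentum recursion in \eqref{eq:vec}. Block $j<t$ of the result is $e_{j-1}-\cD_ju_j-e_j$, and block $t$ is $e_{t-1}-\cD_tu_t$. The submatrix formed by the first $t-1$ block rows and the last $t-1$ block columns is block triangular with diagonal blocks $-\bs I$. Its Schur complement is $\cP$. Hence $|\det\mathcal T|=|\det\cP|$. The identity follows from $\Delta^{-1}\Sigma\mathcal T\Delta=\bs I-\cN\widehat\cH$.

For the inequality, note that $\cP$ is the upper left block of the product of the one-step matrices
\[
\begin{pmatrix}\bs I&-\cD_j\\ \bs 0&\bs I\end{pmatrix}\begin{pmatrix}\bs I&\bs 0\\ \cH_j&\mu_j\bs I\end{pmatrix}.
\]
The $l$th singular value of the first factor is at most $1+\sigma_l(\cD_j)$, and the second factor has norm at most $2m$. The product of the $p$ largest singular values is submultiplicative, so
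\[
\prod_{j\le p}\sigma_j(\cP)\le(2m)^{pt}\prod_{j\le pt}(1+\sigma_j(\widehat\cD)).
\]
The matrix $\Gamma^{-1}$ is bidiagonal, with diagonal entries $1$ and subdiagonal entries $-\sqrt{\mu_j}$. Thus $\|\Gamma^{-1}\|^2\le4m$, and $\sigma_j(\widehat\cD)\le4m\sigma_j(\cN)$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Write $\bs S=\bs A^2$.

\medskip\noindent\textbf{Part (a).}
Choose $\bs R$ with $\bs B^\top\bs R\bs R^\top\bs B=\bs I_k$. Put $\bs P_t=\bs M_t\bs R$ and $\bs R_t=\bs R(\bs P_t^\top\bs P_t)^{1/2}$. Then $\Orth(\bs M_t\bs R_t)\bs R_t^\top=\bs M_t\bs R\bs R^\top$, so \eqref{eq:reduced} becomes
\[
\bs U_t=\mu_t\bs U_{t-1}+\bs S\bs E_{t-1},\qquad \bs E_t=\bs E_{t-1}-\eta_t\bs U_t .
\]
Let $z=(\kappa+1)/(\kappa-1)$, $h=2\kappa/(\kappa-1)$ and $y_t=\mathsf T_t(z)=(\rho^t+\rho^{-t})/2$, where $\mathsf T_t$ is the Chebyshev polynomial. Take $\mu_1=0$ and $\eta_1=h/y_1$. For $t\ge2$, take
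\[
\eta_t=\frac{2hy_{t-1}}{y_t},\qquad \mu_t=\frac{\eta_{t-1}y_{t-2}}{2hy_{t-1}}\in[0,1].
\]
The Chebyshev recurrence gives $\bs E_t=y_t^{-1}\mathsf T_t(z-h\bs S)\bs E_0$. Since $\|z-h\bs S\|\le1$, the loss ratio is at most $y_t^{-2}\le4\rho^{2t}$.

\medskip\noindent\textbf{Part (b).}
Take $\mu_t=0$ and $\eta_t=2^{-t}\|\bs C\|$. The residual $\bs P_t=\bs A\bs X_t-\bs C$ satisfies $\bs P_t=\bs P_{t-1}-\eta_t\Orth(\bs P_{t-1})$. By induction, $\|\bs P_t\|\le2^{-t}\|\bs C\|$.

\medskip\noindent\textbf{Part (c).}
Let $\bs X_\star=\bs A^{-1}\bs C$, and let the first $k$ rows of $\bs L_1$ be $\bs X_\star^\top$. The only nonzero block of $\bs L_1\nabla f(\bs 0)$ is $-\bs X_\star^\top\bs S\bs X_\star$. Its polar factor is minus the projector onto the row space of $\bs X_\star$. Thus $\eta_1=1$ gives $\bs X_1=\bs X_\star$.

\medskip\noindent\textbf{Part (d).}
The columns decouple, and we spend two steps on each. Let $\bs R_t$ be the coordinate projector for the current column, and let $e$ be the error in that column. A step changes $e$ to $e-\bs D\bs Se$, where $\bs D=\eta_t\bs L_t^2/\|\bs L_t\bs Se\|_2$ can be any positive diagonal matrix. The other columns do not move.

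Let $\bs\Sigma$ be the diagonal matrix of signs of $\bs Se$, all of which are nonzero by assumption. Put $\bs P=\bs\Sigma\bs S\bs\Sigma\succ0$. A minimizer $v$ of $v^\top\bs Pv$ over the probability simplex satisfies $(\bs Pv)_j\ge v^\top\bs Pv>0$ for all $j$. After a small perturbation, both $v$ and $\bs Pv$ have positive entries. For large $\gamma>0$, the vector $e+\gamma\bs\Sigma v$ has the same signs as $\bs Se$. One step can therefore move the error to $e'=-\gamma\bs\Sigma v$. The new gradient $\bs Se'=-\gamma\bs\Sigma\bs Pv$ has the same signs as $e'$, so a second step moves the error to zero. \qed

\end{document}
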